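# On the probability of dual representability of affine-constrained projections onto nonconvex cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonconvex projection problem with affine constraints is dual-representable if its solution can be read off from its convex Lagrangian dual. This is known to happen near regular feasible points. We ask how often it happens overall, and give an exact answer for every closed cone, a Gaussian input, and $m$ Gaussian constraints with any right-hand side. For homogeneous constraints, a nonzero solution is recovered with probability $\mathbb P(V>m)$. Here $V$ is a sum of Bernoulli variables determined by the Jacobian and the quadratic growth constant of the unconstrained projection. For every right-hand side, the probability lies between $\mathbb P(V>m)$ and $\mathbb P(V\ge m)$. The law and the mean of $V$ extend the conic intrinsic volumes and the statistical dimension to nonconvex cones. For $n\times n$ matrices of fixed rank, dual representability is lost at order $n^{1/3}$ constraints, with an Airy gap limit law. The same threshold appears at vanishing noise when the rank of a signal is overestimated.

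**Keywords:** Strong duality, Nonconvex projection, Dual representability, Conic integral geometry

## 1 Introduction

Let $\mathcal K\subseteq\mathbb R^N$ be a nonempty closed cone, not necessarily convex. Given $z\in\mathbb R^N$, $A\in\mathbb R^{m\times N}$ and $b\in\mathbb R^m$, we study the projection problem
$$
\min_x\ \Big\{\tfrac12\|x-z\|^2 \;\Big|\; x\in\mathcal K,\ Ax=b\Big\}.\tag{P}
$$
Typical cones are the sparse vectors, the matrices of bounded rank, and the cones underlying low-rank Euclidean distance matrices (EDMs). For each of them the set-valued projection $\Pi_{\mathcal K}$ is explicit, and the difficulty comes from the affine constraint.

### 1.1 Dual representation

The Lagrangian dual of (P) is the convex problem
$$
\min_{y\in\mathbb R^m}\ \Phi_z(y):=\phi(z+A^\top y)-\langle b,y\rangle-\tfrac12\|z\|^2,\tag{D}
$$
where
$$
\phi(v):=\max_{x\in\mathcal K}\big\{\langle v,x\rangle-\tfrac12\|x\|^2\big\}=\tfrac12\|v\|^2-\tfrac12\operatorname{dist}(v,\mathcal K)^2 .
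$$
Call $(x,y)$ a *certificate* if
$$
x\in\Pi_{\mathcal K}(z+A^\top y),\qquad Ax=b.
$$
Then $x$ solves (P) globally, $y$ solves (D), and there is no duality gap. Hou, Tang, Toh and Wang [10] call (P) *dual-representable* if a certificate exists. They prove that this holds for $z$ near a feasible point, under prox-regularity and a subdifferential sum rule. They also observe that the set of such $z$ can be much larger than their neighborhood [10, Remark 9]. This suggests a quantitative question:

> *How large is the dual-representable region, and how many constraints can be dualized before it becomes negligible?*

For convex cones, Amelunxen and Bürgisser [1, Theorems 1.2 and 1.3] express the corresponding probabilities through conic intrinsic volumes. These concentrate around the statistical dimension [2, 13].

For nonconvex sets, the closest results known to us are deterministic. Grussler, Rantzer and Giselsson [9, Proposition 3] certify exactness for rank constraints by a singular value gap at the dual optimum, which is available only after solving (D). Li and Xie [12] characterize worst-case exactness of convex hull relaxations through faces. Cifuentes, Harris and Sturmfels [4] describe the algebraic boundary of the exact region of the Shor relaxation. None of these gives the size of the region.

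### 1.2 Contributions

1. We give an exact formula for the probability of dual representability, valid for every closed cone, every $m$ and every $b$ (Theorem 1). It requires no smoothness, prox-regularity or constraint qualification.

2. We show that the number of constraints that can be dualized is governed by one scalar, $T=q(\xi)\|\Pi_{\mathcal K}(\xi)\|^2$. Here $\xi$ is Gaussian and $q$ is the quadratic growth constant of the unconstrained projection problem. The error bounds do not depend on the cone or the dimension (Theorem 2).

3. We derive limit laws for the basic models. The critical number of constraints has order $1$ for vectors of proportional sparsity, $n^{1/3}$ for matrices of fixed rank, and $n$ for positive semidefinite matrices of proportional rank (Corollary 2 and Theorem 3).

4. We compute the small-noise limit of the probability at a matrix whose rank is below the rank bound (Theorem 4). The local theory of [10] does not apply at such points.

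### 1.3 Organization

Section 2 proves the general results. Section 3 treats sparse and low-rank projections, and Section 4 concludes.

### 1.4 Notation

We write $\gamma_k$ for the standard Gaussian density on a $k$-dimensional Euclidean space, and $e_k$ for the $k$th elementary symmetric polynomial. Matrix spaces carry the Frobenius inner product. Singular values $\sigma_i$ are listed in decreasing order. "Null" refers to Lebesgue measure.

We use the area formula [8, Theorem 3.2.5] for maps between spaces of equal dimension that are Lipschitz on each of countably many Borel pieces. Such maps send null sets, and sets where the Jacobian vanishes, to null sets.

## 2 Probability of dual representation

**Assumption 1.** The entries of $z$ and $A$ are independent standard Gaussian variables, $1\le m\le N$, and $b\in\mathbb R^m$ is fixed.

Define
$$
p_m(\mathcal K,b):=\mathbb P\big(\text{(P) has a certificate with }x\ne0\big).
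$$

**Remark 1.** The condition $x\ne0$ is automatic if $b\neq0$. If $b=0$, a certificate with $x=0$ exists exactly when $z\in\mathcal K^\circ+\operatorname{range}A^\top$, where $\mathcal K^\circ$ is the polar cone. This event depends only on the closed convex hull of $\mathcal K$. Its probability is the sum of the intrinsic volumes of that hull of index at most $m$ [1, Theorem 1.2]. It is almost surely disjoint from the event defining $p_m$, since (P) then almost surely has a unique solution.

If $\mathcal K^\circ=\{0\}$ and $m<N$, as for sparse vectors and bounded-rank matrices, this event is null and $\Phi_z$ is coercive. In that case $1-p_m$ is the probability of a nonzero duality gap.

### 2.1 Properties of the unconstrained projection

If $x\in\Pi_{\mathcal K}(v)$, then $w:=v-x$ is orthogonal to $x$, because $x$ is the nearest point on its own ray. For any $x\in\mathcal K\setminus\{0\}$ and $w\perp x$, put
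$$
a(x,w):=\|x\|\sup_{x'\in\mathcal K\setminus\{x\}}\frac{2\langle w,x'\rangle}{\|x'-x\|^2}\in[0,\infty].
$$
With $v=x+w$, we have $\|x'-v\|^2-\|x-v\|^2=\|x'-x\|^2-2\langle w,x'\rangle$. This identity and the substitution $x'\mapsto cx'$ give
$$
x\in\Pi_{\mathcal K}(x+w)\iff\|x\|\ge a(x,w),\qquad a(cx,w)=a(x,w)\quad(c>0).\tag{1}
$$

**Definition 1 (Growth constant).** For a nonzero $x\in\Pi_{\mathcal K}(v)$, the growth constant is the largest $q$ such that
$$
\|x'-v\|^2\ge\|x-v\|^2+q\|x'-x\|^2\qquad\forall\,x'\in\mathcal K.\tag{2}
$$
Equivalently,
$$
1-q=\frac{a(x,w)}{\|x\|}=\inf\{c>0\mid cx\in\Pi_{\mathcal K}(cx+w)\}.\tag{3}
$$

Thus $0\le q\le1$, and $q=1$ for convex cones. Let $\Omega$ be the set of $v$ that have a nonzero projection with $q>0$. This projection is unique, so $x$, $w$, $a$, $q$ and $t:=\|x\|$ are functions of $v\in\Omega$. They are Borel, since the sets $\{q\ge\epsilon,\ t\ge\epsilon'\}$ are closed.

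By Alexandrov's theorem [15, Theorems 13.2 and 13.51], almost every $v$ has the following property. The function $\phi$ has a second-order expansion at $v$ with symmetric Hessian $D\succeq0$, and
$$
\sup\{\|u-\nabla\phi(v)-Dh\|\mid u\in\partial\phi(v+h)\}=o(\|h\|).
$$
Since $\Pi_{\mathcal K}\subseteq\partial\phi$, the projection at such a point is $\nabla\phi(v)$ and its derivative is $D$. Let $\Omega_0$ be the set of these points with nonzero projection.

**Proposition 1.** The following statements hold.

**(i)** $\Omega_0\subseteq\Omega$, and $\Omega\setminus\Omega_0$ is null.

**(ii)** $\Pi_{\mathcal K}$ is $(2/\epsilon)$-Lipschitz on $\{v\in\Omega\mid q\ge\epsilon\}$.

**(iii)** On $\Omega_0$, we have $Dx=x$, $Dw=0$ and $0\preceq qD\preceq I$.

*Proof.* (i) Let $v\in\Omega_0$. The second-order expansion and the bound $\phi\le\frac12\|\cdot\|^2$ give an $L>0$ such that
$$
\phi(v+h)\le\phi(v)+\langle x,h\rangle+\tfrac L2\|h\|^2\qquad\forall\,h.\tag{4}
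$$
For $x'\in\mathcal K$, bound the left side below by $\langle v+h,x'\rangle-\frac12\|x'\|^2$ and take $h=(x'-x)/L$. This gives (2) with constant $1/L$. The second assertion follows from Alexandrov's theorem.

(ii) Let $x'\in\Pi_{\mathcal K}(v')$. Adding $\|x-v'\|^2\ge\|x'-v'\|^2$ to (2) gives $q\|x'-x\|^2\le2\langle x'-x,v'-v\rangle$.

(iii) Homogeneity gives $Dv=x$. By (1), $cx\in\Pi_{\mathcal K}(cx+w)$ for $c\ge1$, so $Dx=x$ and hence $Dw=0$. By (2), every $x'\in\mathcal K$ satisfies
$$
\langle v+h,x'\rangle-\tfrac12\|x'\|^2\le\phi(v)+\langle x,h\rangle+\langle h,x'-x\rangle-\tfrac q2\|x'-x\|^2 .
$$
Maximizing over $x'$ gives (4) with $L=1/q$. Thus $qD\preceq I$. ∎

Let $\lambda=(\lambda_1,\dots,\lambda_{N-1})$ be the eigenvalues of $D$ on $x^\perp$. By (iii), each $q\lambda_i$ lies in $[0,1]$.

**Definition 2 (Constraint count).** Let $\xi\in\mathbb R^N$ be standard Gaussian. If $\xi\notin\Omega_0$, put $V=T=0$. Otherwise evaluate $q,\lambda,t,a$ at $\xi$ and put
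$$
V:=1+\sum_{i=1}^{N-1}\eta_i,\qquad T:=q\,\|\Pi_{\mathcal K}(\xi)\|^2=t(t-a),
$$
where, given $\xi$, the $\eta_i$ are independent Bernoulli variables with means $q\lambda_i$. We write $\pi_j(v):=\mathbb P(V=j+1\mid\xi=v)$.

The next result describes the radial variable $t$ once $V$ is known.

**Proposition 2 (Steiner formula with nonnegative coefficients).** For each $0\le j\le N-1$, there is a measure $\kappa_j$ on $[0,\infty)$ such that, for every Borel $F\ge0$,
$$
\int_{\Omega_0} F(a,t)\,\pi_j(v)\,\gamma_{N-1}(w)\,dv=\int\kappa_j(da)\int_a^\infty F(a,t)(t-a)^j\,dt.\tag{5}
$$
In particular,
$$
\mathbb P(V=j+1,\ a\in da)=Z_j(a)\,\kappa_j(da),\qquad Z_j(a):=\int_a^\infty(t-a)^j\gamma_1(t)\,dt.\tag{6}
$$
Given $V=j+1$ and $a$, the variable $t$ has density $(t-a)^j\gamma_1(t)/Z_j(a)$ on $(a,\infty)$.

*Proof.* For $c\ge1$, define $S_c(v):=cx+w=v+(c-1)\Pi_{\mathcal K}(v)$. By (1), $S_c$ maps $\Omega$ bijectively onto $\Omega\cap\{t>ca\}$. It preserves $a$ and $w$ and multiplies $t$ by $c$. By Proposition 1(ii), both $S_c$ and its inverse are Lipschitz on countably many pieces. Hence $v$ and $S_c(v)$ both lie in $\Omega_0$ for almost every $v\in\Omega$.

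Use primes for quantities at $S_c(v)$. Differentiating the relation $cx\in\Pi_{\mathcal K}(v+(c-1)x)$, valid whenever $x\in\Pi_{\mathcal K}(v)$, gives $D'(I+(c-1)D)=cD$. Also $cq'=c-1+q=q(ct-a)/(t-a)$. Therefore
$$
q'\lambda_i'=\frac{ct-a}{t-a}\cdot\frac{q\lambda_i}{1+(c-1)\lambda_i},\qquad
1-q'\lambda_i'=\frac{1-q\lambda_i}{1+(c-1)\lambda_i}.
$$
The Jacobian of $S_c$ is $JS_c=c\prod_i(1+(c-1)\lambda_i)$, so
$$
\frac{\pi_j(S_c(v))}{(ct-a)^j}\,JS_c(v)=c\,\frac{\pi_j(v)}{(t-a)^j}.
$$
Put $d\nu:=(t-a)^{-j}\pi_j(v)\gamma_{N-1}(w)\,dv$ on $\Omega_0$. For every $H\ge0$ that vanishes when $t\le ca$, the area formula gives
$$
\int H(a,t)\,d\nu=c\int H(a,ct)\,d\nu.\tag{7}
$$

We claim that every $G(a,t,u)\ge0$ that vanishes unless $t,u>a$ satisfies
$$
\iint G(a,t,u)\,du\,d\nu=\iint G(a,u,t)\,du\,d\nu.\tag{8}
$$
By symmetry, it suffices to treat $G$ supported in $\{u>t\}$. Substitute $u=ct$ and apply (7) to $H(a,t)=G(a,t/c,t)\,t/c$. The left side becomes
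$$
\int_1^\infty\!\!\int G(a,t,ct)\,t\,d\nu\,dc=\int_1^\infty\!\!\int G(a,t/c,t)\,\frac t{c^2}\,d\nu\,dc,
$$
which is the right side.

Now take $G(a,t,u)=F(a,t)(t-a)^je^{a-u}$ for $t,u>a$. Then (8) is (5), with $\kappa_j$ the image of $e^{a-t}\,d\nu$ under $v\mapsto a$. The remaining assertions follow from $\gamma_N(v)=\gamma_1(t)\gamma_{N-1}(w)$. ∎

**Remark 2.** Integration along normal rays up to the cut locus underlies the Steiner formula for closed sets of Hug, Last and Weil [11], whose coefficients are signed. The quantity $a$ is the truncation point used for maxima of Gaussian processes in [17, 18], where $t$ has a polynomially weighted, truncated Gaussian law. Proposition 2 expands this polynomial at $t=a$, which makes its coefficients nonnegative. For convex cones $a=0$, so $t^2$ is $\chi^2_V$ given $V$. By the master Steiner formula of McCoy and Tropp [13], the law of $V$ is then the sequence of conic intrinsic volumes.

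### 2.2 Integral representation

For $t>0$ and $y\in\mathbb R^m$, write $s:=\sqrt{1+\|y\|^2}$ and $\omega:=(\|b\|^2+\langle b,y\rangle^2)/s^2$. Define
$$
\begin{aligned}
W(t,y)&:=s^{-m-1}\,\gamma_m\Big(\frac b{st}\Big)\,\gamma_1\Big(st-\frac{\langle b,y\rangle}{st}\Big)\\
&=(2\pi)^{-\frac{m+1}2}s^{-m-1}\exp\Big(-\frac{s^2t^2}2+\langle b,y\rangle-\frac{\omega}{2t^2}\Big)
\end{aligned}
$$
and
$$
\alpha_{m,b}(t):=\int W\,dy,\qquad\beta_{m,b}(t):=t^{-3}\int\omega W\,dy,\qquad\alpha_{0,0}:=\gamma_1.
$$
The function $\alpha_{m,b}$ is smooth on $(0,\infty)$ and is $O(e^{-t^2/2})$ as $t\to\infty$. Since $W\le s^{-m-1}$, dominated convergence extends it continuously to $t=0$. We have $\alpha_{m,0}(0)>0$, and $\alpha_{m,b}(0)=0$ for $b\ne0$.

The next proof counts certificates by the area formula, as in the Kac–Rice method [3].

**Proposition 3.** Under Assumption 1,
$$
p_m(\mathcal K,b)=\int_{\Omega_0}\Big[\frac{m!\,e_m(\lambda)}{t^m}\,\alpha_{m,b}(t)+\frac{(m-1)!\,e_{m-1}(\lambda)}{t^{m-1}}\,\beta_{m,b}(t)\Big]\gamma_{N-1}(w)\,dv.\tag{9}
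$$
Moreover, almost surely on the event defining $p_m$, problem (D) has a unique solution $y$, and $z+A^\top y$ avoids any prescribed null set.

*Proof.* *Step 1: Parametrization.* Given $v$, a nonzero $x\in\Pi_{\mathcal K}(v)$ and $B\in\mathbb R^{m\times N}$, set $t=\|x\|$, $\hat x=x/t$ and
$$
y=B\hat x,\qquad A=B+(b/t-y)\hat x^\top,\qquad z=v-A^\top y.\tag{10}
$$
Then $(x,y)$ is a certificate for $(z,A)$. Every certificate with $x\ne0$ arises in this way, by taking $B=A+(y-b/t)\hat x^\top$. In particular, the event defining $p_m$ is $\sigma$-compact.

We show that the pairs $(v,x)$ with $v\notin\Omega_0$ contribute a null set of data. The sets $\Omega\cap\{t=ca\}$, $c>1$, are disjoint, so we can fix $c>1$ for which this set is null. By (1), the point $u=v+(c-1)x$ lies in $\Omega$, has projection $cx$, and satisfies $q(u)\ge1-1/c$. By Proposition 1(ii), $(z,A)$ is a locally Lipschitz function of $(u,B)$. If $v\notin\Omega_0$, then $u$ lies in the null set $(\Omega\cap\{t=ca\})\cup S_c(\Omega\setminus\Omega_0)$. This proves the claim.

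It remains to study the map $\Psi:(v,B)\mapsto(z,A)$ on $\Omega_0\times\mathbb R^{m\times N}$. It is Lipschitz on countably many pieces, so any null set of points $v$ also contributes a null set of data.

*Step 2: The Jacobian.* Fix a base point and let $P=I-\hat x\hat x^\top$. By (10), both $dy-(dB)\hat x$ and $(dA)P-(dB)P$ are linear in $dv$. Hence $(dv,\,dy,\,(dA)P)$ are volume-preserving linear coordinates on the source. On the target, use the volume-preserving coordinates $(dz+(dA)^\top y,\,(dA)\hat x,\,(dA)P)$. Differentiating $z=v-A^\top y$ and $Ax=b$ gives
$$
dz+(dA)^\top y=dv-A^\top dy,\qquad(dA)\hat x=-t^{-1}AD\,dv.
$$
Therefore
$$
J\Psi=\left|\det\begin{pmatrix}I&-A^\top\\-t^{-1}AD&0\end{pmatrix}\right|=t^{-m}\det(ADA^\top).
$$
Where $J\Psi>0$, the convex function $\Phi_z$ has zero gradient and positive definite Hessian $ADA^\top$ at $y$. So $y$ is its unique minimizer, and $(z,A)$ determines $y$, $v$ and $B$. The set $\{J\Psi=0\}$ has null image. This proves the last assertion of the proposition, and the area formula yields
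$$
p_m(\mathcal K,b)=\int_{\Omega_0}\int\gamma_N(z)\,\gamma_{mN}(A)\,t^{-m}\det(ADA^\top)\,dB\,dv.
$$

*Step 3: Gaussian integration.* For fixed $v$, write $B=y\hat x^\top+C$ with $C\hat x=0$. Then
$$
A=\frac{b\hat x^\top}t+C,\qquad z=\Big(t-\frac{\langle b,y\rangle}t\Big)\hat x+(w-C^\top y),\qquad ADA^\top=\frac{bb^\top}{t^2}+CDC^\top.
$$
Let $\Sigma=I+yy^\top$, so that $\det\Sigma=s^2$. Substitute $C=yw^\top/s^2+\Sigma^{-1/2}G$, where $G\hat x=0$. Then
$$
dC=s^{-(N-1)}\,dG,\qquad\|C\|^2+\|w-C^\top y\|^2=\|G\|^2+\|w\|^2/s^2.
$$
Since $Dw=0$, we also have
$$
\det(ADA^\top)=s^{-2}\det(gg^\top+GDG^\top),\qquad g:=\Sigma^{1/2}b/t,\qquad\|g\|^2=s^2\omega/t^2 .
$$
For standard Gaussian $G$, the Cauchy–Binet formula gives
$$
\mathbb E\det(gg^\top+GDG^\top)=m!\,e_m(\lambda)+(m-1)!\,\|g\|^2e_{m-1}(\lambda).
$$
Consequently, $p_m(\mathcal K,b)$ equals
$$
\int\!\!\int_{\Omega_0}\frac{\gamma_m(b/t)\,\gamma_1(t-\langle b,y\rangle/t)\,\gamma_{N-1}(w/s)}{t^ms^{N+1}}\Big[m!\,e_m(\lambda)+(m-1)!\,\frac{s^2\omega}{t^2}\,e_{m-1}(\lambda)\Big]dv\,dy.
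$$
Finally, replace $v$ by $sv$ in the inner integral. This preserves $\Omega_0$ and $\lambda$, and multiplies $t$ and $w$ by $s$. Integrating over $y$ gives (9). ∎

The two kernels in (9) are related by an identity whose last term does not involve $b$.

**Proposition 4.** For all $m\ge1$ and $b\in\mathbb R^m$, we have $\beta_{m,b}=\alpha_{m,b}'+\alpha_{m-1,0}$. In particular, $\alpha_{m,0}'=-\alpha_{m-1,0}$.

*Proof.* Since $\partial_tW=(\omega t^{-3}-s^2t)W$, we must show that $t\int s^2W\,dy=\alpha_{m-1,0}(t)$. Rotate $b$ onto the positive first axis. Write $y=(y_1,\sqrt{1+y_1^2}\,u)$ with $u\in\mathbb R^{m-1}$, and put $\tilde s=\sqrt{1+\|u\|^2}$. Then
$$
s^2=(1+y_1^2)\tilde s^2,\qquad\omega=\|b\|^2/\tilde s^2,\qquad s^{1-m}\,dy=\tilde s^{1-m}\,dy_1\,du.
$$
Hence
$$
\begin{aligned}
t\int s^2W\,dy&=\frac t{(2\pi)^{(m+1)/2}}\iint\tilde s^{1-m}\exp\Big(-\frac{\tilde s^2t^2}2-\frac12\Big(\tilde sty_1-\frac{\|b\|}{\tilde st}\Big)^2\Big)dy_1\,du\\
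&=(2\pi)^{-m/2}\int\tilde s^{-m}e^{-\tilde s^2t^2/2}\,du=\alpha_{m-1,0}(t).
\end{aligned}
$$
The second assertion follows from $\beta_{m,0}=0$. ∎

For $m=1$ and $b=0$, this is Craig's formula for the Gaussian tail [5].

### 2.3 The exact formula

**Theorem 1 (Probability of dual representability).** Under Assumption 1, every closed cone $\mathcal K$ satisfies
$$
p_m(\mathcal K,b)=\mathbb P(V>m)+\mathbb E\Big[\mathbf 1_{\{V=m\}}\Big(1-\frac{\alpha_{m,b}(a)}{\alpha_{m,0}(a)}\Big)\Big],\tag{11}
$$
where $a=(1-q)\|\Pi_{\mathcal K}(\xi)\|$ and the ratio lies in $[0,1]$. In particular,
$$
p_m(\mathcal K,0)=\mathbb P(V>m),\qquad \mathbb P(V>m)\le p_m(\mathcal K,b)\le\mathbb P(V\ge m)\quad\forall\,b.\tag{12}
$$

*Proof.* Put $\psi_j(t)=(t-a)^j$. Given $\xi=v$, the $k$th factorial moment of $V-1$ is $k!\,q^ke_k(\lambda)$. Since $q=(t-a)/t$, this says that
$$
\frac{k!\,e_k(\lambda)}{t^k}=\sum_j\pi_j(v)\frac{\psi_j^{(k)}(t)}{\psi_j(t)}.
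$$
Insert this into (9) and apply (5). We obtain
$$
p_m(\mathcal K,b)=\sum_j\int L_j(a)\,\kappa_j(da),\qquad L_j(a):=\int_a^\infty\big[\psi_j^{(m)}\alpha_{m,b}+\psi_j^{(m-1)}\beta_{m,b}\big]dt\ge0.
$$
If $j<m-1$, then $L_j=0$. If $j\ge m-1$, Proposition 4 gives
$$
L_j(a)=\int_a^\infty\big(\psi_j^{(m-1)}\alpha_{m,b}\big)'dt+\int_a^\infty\psi_j^{(m-1)}\alpha_{m-1,0}\,dt.
$$
Integrate the second term by parts $m-1$ times, using $\alpha_{k,0}'=-\alpha_{k-1,0}$. No boundary terms appear, because $\psi_j^{(k)}(a)=0$ for $k<j$. Thus
$$
L_j(a)=Z_j(a)-\psi_j^{(m-1)}(a)\,\alpha_{m,b}(a).
$$
For $j\ge m$, this equals $Z_j(a)$. For $j=m-1$, the same integration by parts shows that
$$
Z_{m-1}(a)=(m-1)!\int_a^\infty\alpha_{m-1,0}\,dt=(m-1)!\,\alpha_{m,0}(a).
$$
Hence $L_{m-1}=Z_{m-1}(1-\alpha_{m,b}/\alpha_{m,0})$. The ratio is at most one because $L_{m-1}\ge0$. Now (6) gives (11). ∎

**Remark 3.** By (12), the choice of $b$ is worth at most one constraint. The upper bound is approached as $\|b\|\to\infty$, since then $\alpha_{m,b}\to0$ pointwise. For convex cones, $a=0$ and the upper bound is attained for every $b\ne0$. The two ends of (12) then agree with the probabilities of a nonzero solution and of feasibility in [1, Theorems 1.2 and 1.3].

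### 2.4 The critical number of constraints

The definition of $V$ involves the whole spectrum of $D$. The next theorem replaces $V$ by $T$, which involves no derivatives.

**Theorem 2 (Nonconvex statistical dimension).** For every closed cone, $\mathbb E[T\mid V]=V$. In particular,
$$
\mathbb E V=\mathbb E\big[q(\xi)\,\|\Pi_{\mathcal K}(\xi)\|^2\big].
$$
Under Assumption 1, for all $b$ and all $\tau>0$,
$$
\mathbb P\big(\sqrt T\ge\sqrt m+\tau\big)-e^{-\tau^2/2}\le p_m(\mathcal K,b)\le\mathbb P\big(\sqrt T>\sqrt m-\tau\big)+e^{-\tau^2/2}.\tag{13}
$$

*Proof.* On $\{V=0\}$ we have $T=0$. So condition on a value $V\ge1$ and on $a$. By Proposition 2, $t$ has density proportional to $(t-a)^{V-1}e^{-t^2/2}$. Since $0<T\le t^2$, the function $M(\theta)=\mathbb Ee^{\theta T}$ is finite for $\theta<1/2$.

The derivative of $(t-a)^Ve^{-t^2/2+\theta T}$ integrates to zero over $(a,\infty)$. As $(t-a)\,dT/dt=(1+q)T$, this gives
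$$
M'(\theta)-VM(\theta)=\theta\,\mathbb E\big[(1+q)Te^{\theta T}\big].
$$
At $\theta=0$ we obtain $\mathbb E[T\mid V,a]=V$. Since $1+q\le2$, we also obtain $(\log M)'\le V/(1-2\theta)$ for $0\le\theta<1/2$, and the reverse inequality for $\theta\le0$. Integrating from zero yields, in both cases,
$$
M(\theta)\le(1-2\theta)^{-V/2}.
$$
For $u>0$, choose $\theta=(1-u^{-2})/2$. Then $\log u\le u-1$ implies
$$
\mathbb Ee^{\theta(T-Vu^2)}\le u^Ve^{-V(u^2-1)/2}\le e^{-V(u-1)^2/2}.
$$
Apply Markov's inequality with $u=1\pm\tau/\sqrt V$; the lower tail event is empty if $u\le0$. After removing the conditioning,
$$
\mathbb P(\sqrt T-\sqrt V\ge\tau)\le e^{-\tau^2/2},\qquad\mathbb P(\sqrt T-\sqrt V\le-\tau)\le e^{-\tau^2/2}.
$$
Together with (12), these give (13). ∎

For a convex cone, $\mathbb ET$ is the statistical dimension of [2]. For a nonconvex cone, $q$ need not concentrate, and its fluctuations determine the shape of the transition.

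**Corollary 1 (Limit law).** Consider a sequence of closed cones and numbers $d\to\infty$ such that $T/d$ converges in law to a variable $\Theta\in(0,\infty)$. Suppose that $m/d\to\theta\in[0,\infty]$ and $\mathbb P(\Theta=\theta)=0$. Then
$$
p_m(\mathcal K,b)\to\mathbb P(\Theta>\theta)\qquad\text{uniformly in }b.
$$

*Proof.* Apply (13) with $\tau=d^{1/4}$. ∎

## 3 Applications

In each example, $q$ is computed from (3). We shrink the retained part $x$ of $\xi$ until it ties with the discarded part $w$.

### 3.1 Sparse projection problem

Let $\mathcal K=\{x\in\mathbb R^n\mid\|x\|_0\le k\}$ with $1\le k<n$. The projection keeps the $k$ entries of largest magnitude. Hence $D$ is a coordinate projector of rank $k$, and
$$
q=1-|\xi|_{(k+1)}/|\xi|_{(k)},
$$
where $|\xi|_{(i)}$ is the $i$th largest magnitude.

**Corollary 2.** We have $p_m(\mathcal K,0)=\mathbb P(\operatorname{Bin}(k-1,q)\ge m)$, where the probability also averages over $q$. If $k/n\to\rho\in(0,1)$ and $m$ is fixed, then
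$$
p_m(\mathcal K,0)\to\Big(\frac\rho{\rho+2c\gamma_1(c)}\Big)^m,\qquad\text{where }\mathbb P(|\xi_1|>c)=\rho.
$$

*Proof.* The first claim is Theorem 1. The tail function of $|\xi_1|$ maps the magnitudes to independent uniform variables, and its derivative at $c$ is $-2\gamma_1(c)$. A spacing of $n$ uniform variables, multiplied by $n$, converges in law to a standard exponential variable $Y$. Both order statistics tend to $c$ in probability. Hence $(k-1)q$ converges in law to $\ell Y$, with $\ell=\rho/(2c\gamma_1(c))$.

So $V-1$ converges in law to a Poisson variable with random mean $\ell Y$. That variable is geometric, and it is at least $m$ with probability $(\ell/(1+\ell))^m$. ∎

At $5\%$ sparsity, the limit for a single homogeneous constraint is about $0.18$.

### 3.2 Low-rank projection problem

Let $\mathcal K=\{X\in\mathbb R^{n_1\times n_2}\mid\operatorname{rank}X\le r\}$ with $1\le r<n_1\le n_2$. The Eckart–Young theorem and (3) give
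$$
q=1-\frac{\sigma_{r+1}}{\sigma_r},\qquad T=\Big(1-\frac{\sigma_{r+1}}{\sigma_r}\Big)\sum_{i=1}^r\sigma_i^2.\tag{14}
$$
By the differentiation formula for spectral operators [6], the nonzero $\lambda_i$ are the numbers $\sigma_i/(\sigma_i\pm\sigma_j)$ for $i\le r<j\le n_1$, together with $r^2+r(n_2-n_1)-1$ ones. Theorem 1 thus expresses $p_m$ through the singular values of one Gaussian matrix.

**Example 3.1 (A direct check).** Take $n_1=n_2=2$, $r=1$, $m=2$ and $b=0$. Theorem 1 gives $p_2=\mathbb E[(\sigma_1-\sigma_2)/(\sigma_1+\sigma_2)]$. The numbers $(\sigma_1\mp\sigma_2)/\sqrt2$ are the smaller and larger of two independent $\chi_2$ variables. Their ratio has distribution function $2u^2/(1+u^2)$ on $[0,1]$, so $p_2=\pi/2-1$.

This value can be confirmed without the theorem. The cone is isometric to $\{x\in\mathbb R^4\mid x^\top Qx=0\}$ with $Q=\operatorname{diag}(1,1,-1,-1)$. A nonzero point $x$ of this cone is a projection of exactly the points $x+\mu Qx$ with $|\mu|\le1$. Let $Q_A$ be the compression of $Q$ to $\ker A$. If $\det Q_A>0$, there is no nonzero feasible point. If $\det Q_A<0$, the dual-representable points of $\ker A$ form four sectors of half-angle $\arctan\sqrt{-\det Q_A}$. In Plücker coordinates, $\det Q_A=U_1^2+U_2^2-1$ with $U_1,U_2$ independent and uniform on $[-1,1]$. Hence $p_2=\int_0^1\arctan\sqrt u\,du=\pi/2-1$.

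We also consider the cone $\mathbb S^n_+(r)$ of positive semidefinite matrices of rank at most $r$. The EDM problem of [10, Section 4.2] uses the related cone
$$
\mathcal K_{\rm EDM}=\{X\in\mathbb S^n\mid-JXJ\in\mathbb S^n_+(r)\},\qquad J=I-\mathbf 1\mathbf 1^\top/n.
$$

We need two results from random matrix theory. Let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of a standard Gaussian element of $\mathbb S^n$.

*Edge.* Let $\Lambda_0<\Lambda_1<\cdots$ be the eigenvalues of the stochastic Airy operator with $\beta=1$, and put $\Delta_r:=\Lambda_r-\Lambda_{r-1}>0$. By Ramírez, Rider and Virág [14, Theorems 1.1 and 1.4, Proposition 3.5], each of the vectors
$$
\Big(n^{1/6}(2\sqrt n-\sqrt2\,\mu_i)\Big)_{i\le k},\qquad
\Big(\frac{(n_1n_2)^{1/6}}{(\sqrt{n_1}+\sqrt{n_2})^{4/3}}\big((\sqrt{n_1}+\sqrt{n_2})^2-\sigma_i^2\big)\Big)_{i\le k}\tag{15}
$$
converges in law to $(\Lambda_{i-1})_{i\le k}$ for fixed $k$, as $n\to\infty$ and $n_1\to\infty$, respectively.

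*Bulk.* Let $\varrho(u)=\sqrt{4-u^2}/(2\pi)$. Suppose that $r/n\to\rho\in(0,\frac12)$, and define $c\in(0,2)$ by $\int_c^2\varrho=\rho$. Then
$$
\sqrt{2n}\,\varrho(c)\,(\mu_r-\mu_{r+1})\to\Delta_{\rm GM}\quad\text{in law},\tag{16}
$$
where $\Delta_{\rm GM}>0$ has the Gaudin–Mehta spacing law of the Gaussian orthogonal ensemble. The locally averaged form is classical (see [16]), and Erdős and Yau [7, Theorem 2.2] remove the averaging.

**Theorem 3 (Low-rank thresholds).** In each case below, if $m/d\to\theta\in[0,\infty]$ and $\mathbb P(\Theta=\theta)=0$, then $p_m(\mathcal K,b)\to\mathbb P(\Theta>\theta)$ uniformly in $b$.

| | Cone | Regime | $d$ | $\Theta$ |
|---|---|---|---|---|
| (i) | rank at most $r$ in $\mathbb R^{n_1\times n_2}$ | $r$ fixed, $n_1\to\infty$ | $\frac r2(\sqrt{n_1}+\sqrt{n_2})^{4/3}(n_1n_2)^{-1/6}$ | $\Delta_r$ |
| (ii) | $\mathbb S^n_+(r)$ | $r$ fixed, $n\to\infty$ | $r\,n^{1/3}$ | $\Delta_r$ |
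| (iii) | $\mathcal K_{\rm EDM}$ | $r$ fixed, $n\to\infty$ | $(r+\frac12)\,n^{1/3}$ | $\Delta_r$ |
| (iv) | $\mathbb S^n_+(r)$ | $r/n\to\rho\in(0,\frac12)$ | $\frac n{2c\varrho(c)}\int_c^2u^2\varrho(u)\,du$ | $\Delta_{\rm GM}$ |

In particular, $p_m\to1$ if $m\ll d$ and $p_m\to0$ if $m\gg d$. For $n\times n$ matrices, (i) reads $d=r(2n)^{1/3}$.

*Proof.* By Corollary 1, it suffices to show that $T/d\to\Theta$ in law. Below, $\sim$ means that the ratio tends to one in probability.

(i) By (15), $\sigma_i\sim\sigma_1$ for $i\le r+1$. So (14) gives $T\sim\frac r2(\sigma_r^2-\sigma_{r+1}^2)$, and (15) gives the limit.

(ii) With probability tending to one, $\mu_{r+1}>0$. Then $q=1-\mu_{r+1}/\mu_r$ and $t^2=\sum_{i\le r}\mu_i^2$. By (15), $2n^{2/3}q\to\Delta_r$ in law and $t^2\sim2rn$.

(iii) The cone is isometric to $\mathbb S^{n-1}_+(r)\times\mathbb R^n$. By (3), the linear factor leaves $q$ unchanged. It adds a $\chi^2_n$ variable to $t^2$, so $t^2\sim(2r+1)n$.

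(iv) The semicircle law gives $\mu_r\sim\mu_{r+1}\sim c\sqrt{n/2}$, so the formulas in (ii) for $q$ and $t^2$ apply. It also gives $t^2\sim\frac{n^2}2\int_c^2u^2\varrho(u)\,du$. By (16), $nc\varrho(c)\,q\to\Delta_{\rm GM}$ in law. ∎

### 3.3 Low-rank projection with an overestimated rank

Theorem 1 also applies to data near a feasible point, through the tangent cone. Let $\mathcal K$ be the set of $n\times n$ matrices of rank at most $r<n$. Fix $\overline X$ of rank $r_0\le r$, and take
$$
Z=\overline X+\epsilon E,\qquad b=A\overline X,
$$
where $E$ and $A:\mathbb R^{n\times n}\to\mathbb R^m$ are independent and standard Gaussian.

If $r_0=r$ and $m\le r(2n-r)$, then $\mathcal K$ is a smooth manifold near $\overline X$ and is almost surely transversal to the constraints. By [10, Theorem 5], the probability of dual representability tends to one as $\epsilon\to0$. The behavior changes as soon as $r_0<r$.

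We may assume that $\overline X=\operatorname{diag}(\overline X_{11},0)$ with $\overline X_{11}$ invertible of order $r_0$. Partition all matrices accordingly.

**Theorem 4 (Small-noise limit).** Let $k:=r-r_0\ge1$ and $m<n^2$, and put $\mathcal T:=\{H\mid\operatorname{rank}H_{22}\le k\}$. Then
$$
\lim_{\epsilon\downarrow0}\mathbb P\big(\text{(P) is dual-representable at }Z\big)=p_m(\mathcal T,0).
$$
Moreover, fix $r$ and $r_0$ and let $n\to\infty$. If
$$
\frac m{(r-r_0/2)(2n)^{1/3}}\to\theta\in[0,\infty]\qquad\text{and}\qquad\mathbb P(\Delta_k=\theta)=0,
$$
then $p_m(\mathcal T,0)\to\mathbb P(\Delta_k>\theta)$.

*Proof.* Put $\mathcal K_\epsilon=(\mathcal K-\overline X)/\epsilon$. After translation and scaling, a certificate for (P) is a pair $(H,y)$ with $H\in\Pi_{\mathcal K_\epsilon}(E+A^\top y)$ and $AH=0$.

For $v$ in a bounded set, block elimination gives
$$
\overline X+\epsilon v=(I+O(\epsilon))\operatorname{diag}\big(\overline X_{11}+\epsilon v_{11},\ \epsilon v_{22}+O(\epsilon^2)\big)(I+O(\epsilon)).
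$$
Hence, locally uniformly in $v$,
$$
\epsilon^{-1}\sigma_{r_0+i}(\overline X+\epsilon v)\to\sigma_i(v_{22}),\qquad\operatorname{dist}(v,\mathcal K_\epsilon)\to\operatorname{dist}(v,\mathcal T).\tag{17}
$$
Thus the convex dual objectives for $\mathcal K_\epsilon$ converge locally uniformly to the dual objective for $\mathcal T$. The latter is almost surely coercive, since $\mathcal T^\circ=\{0\}$ and $A$ is surjective. So for small $\epsilon$, the dual minimizers $y_\epsilon$ exist, remain bounded, and accumulate only at dual minimizers for $\mathcal T$.

Suppose that the problem for $\mathcal T$ has a certificate $(H,y)$ with $H\ne0$. By Proposition 3, almost surely $y$ is the unique dual minimizer and $v=E+A^\top y$ satisfies $\sigma_k(v_{22})>\sigma_{k+1}(v_{22})$. Then $y_\epsilon\to y$. By (17), the projection of $E+A^\top y_\epsilon$ onto $\mathcal K_\epsilon$ is a single point $H_\epsilon$ for small $\epsilon$. The dual objective therefore has gradient $AH_\epsilon$ at $y_\epsilon$ [10, Proposition 2]. This gradient vanishes, so $(H_\epsilon,y_\epsilon)$ is a certificate.

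Conversely, suppose that certificates $(H_\epsilon,y_\epsilon)$ exist along a sequence $\epsilon\to0$. They are bounded, because the $y_\epsilon$ are bounded and $0\in\mathcal K_\epsilon$. By (17), any limit point $(H,y)$ is a certificate for $\mathcal T$. The case $H=0$ would require $E\in\operatorname{range}A^\top$, which has probability zero. So the indicators of the two events converge almost surely, which proves the first claim.

Finally, $\mathcal T$ is the product of a linear space of dimension $r_0(2n-r_0)$ and the cone of matrices of order $n-r_0$ and rank at most $k$. By (14) and (15), $4nq/(2n)^{1/3}\to\Delta_k$ in law and $t^2/n\to2r_0+4k$ in probability. Corollary 1 applies with $d=(k+r_0/2)(2n)^{1/3}$. ∎

For example, take $m=n$ and a fixed rank bound. With the correct rank, the small-noise limit of the probability is one. With the rank overestimated by one, that limit tends to zero as $n\to\infty$.

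## 4 Conclusions

Under Gaussian constraints, the probability of dual representability for a closed cone is determined by the unconstrained projection of one Gaussian vector. Nonconvexity enters through the growth constant $q$, which multiplies the eigenvalues of the Jacobian in the exact formula and the squared norm of the projection in the threshold. For rank constraints, $q$ is a relative spectral gap, so the transition follows a random matrix spacing law.

The proofs use the conic structure and the Gaussian law of $A$. They do not cover structured operators such as diagonal constraints, planted data at a fixed noise level, or general proximal mappings.
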